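# The Statistical Cost of Aggregate Data in Matching-Adjusted Indirect Comparisons with Many Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching-adjusted indirect comparison (MAIC) reweights individual patient-level data (IPD) from one study to the covariate means published by another. With $p$ covariates and $n$ patients per study, noise in these means can bias MAIC by order $p/n$, even when the trial selection model is correct. Corrections that resample or split the second study are unavailable. We determine how much of this error is unavoidable when $p$ is at most a small constant multiple of $n$. We assume sub-Gaussian covariates of otherwise unknown distribution, a bounded and well-conditioned population balancing solution, and outcomes with bounded fourth moments. From the IPD and one published mean vector, we construct an estimator within order $\sqrt p/n+\delta\rho\,p/n$ of an oracle that knows the nuisance coefficients. Here $\delta$ vanishes under a logistic selection model and $\rho$ vanishes under a linear outcome model. For large $p$ this order is optimal, while the optimal order with IPD from both studies is $\sqrt p/n$. Aggregation therefore costs nothing in order if either model holds. If both fail, root-$n$ estimation of the MAIC estimand from pooled means is impossible for $p\gg\sqrt n$. It becomes possible when the means are reported separately for two randomized arms.

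## 1. Introduction

Treatments that have not been tested against each other are often compared across studies, after adjustment for differences between the enrolled populations. The analyst commonly holds individual patient-level data (IPD) for one study and only published aggregate data (AGD) for the other. Matching-adjusted indirect comparison (MAIC) (Signorovitch et al., 2010) tilts the IPD exponentially until its covariate means equal the published ones. Its weights are those of entropy balancing (Hainmueller, 2012), so it is consistent if either trial selection is logistic or the outcome regression is linear (Zhao and Percival, 2017).

Cheng, Ayyagari and Signorovitch (2019) derived the influence function of MAIC for a fixed number $p$ of covariates. They advised adjusting for every available covariate that may be prognostic, but found in simulations that inference deteriorates as $p$ approaches the effective sample size. They also asked how far efficiency and double robustness extend when one study's IPD are withheld. Later work on weighting to published summaries includes Chen, Chen and Yu (2023), Campbell and Remiro-Azócar (2025) and Sheng, Sun and Huang (2026). The question here is what withholding the IPD costs when $p$ grows with the sample size $n$.

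When all IPD are available, the effect of many covariates has been studied extensively. Plug-in estimators typically have bias of order $p/n$, which overtakes the standard error at $p\asymp\sqrt n$ (Portnoy, 1988; Cattaneo, Jansson and Ma, 2019). Analytic and jackknife corrections reach $p\approx n^{2/3}$ (Su et al., 2023; Lin et al., 2024). Corrections by high-order U-statistics (Robins et al., 2008; Zhou, Li and Zhang, 2021) reach $p\log^2 n=o(n)$ for linear projection parameters (Chang and Kuchibhotla, 2026). Doubly robust functionals have been treated for $p\asymp n$ under Gaussian or similarly structured designs (Chen, Liu and Mukherjee, 2024). All of these corrections use individual records. A published mean vector cannot be split or jackknifed, and its covariance matrix is rarely reported.

A single mean can be debiased if enough is known about its distribution. With Gaussian noise of known covariance, one inverts the heat equation or adds imaginary noise (Kolmogorov, 1950; Stefanski, 1989). Contrasts between Gaussian replicates can supply that noise (Stefanski, Novick and Devanarayan, 2005). In a known parametric family one can iterate the bootstrap (Koltchinskii, 2022). We build on these ideas. In MAIC, however, the covariance of the published mean depends on the unknown target mean and on an unknown covariate distribution, and its plug-in estimate suffers from the very bias that is to be removed.

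We determine the best achievable distance to an oracle estimator that knows the nuisance coefficients. The setting is $p\le cn$ for a small constant $c$, with sub-Gaussian covariates, a bounded and well-conditioned balancing solution, and bounded fourth moments of the outcome. Let $\delta$ and $\rho$ measure misspecification of the selection and outcome models. For studies of equal size and $p$ above a constant, the optimal orders are as follows.

| Data from the second study | Either model correct | General case |
|---|---|---|
| Pooled means, with or without variances | $\sqrt p/n$ | $\sqrt p/n+\delta\rho\,p/n$ |
| Means in each of two randomized arms | $\sqrt p/n$ | $\sqrt p/n$ |
| Full IPD | $\sqrt p/n$ | $\sqrt p/n$ |

Thus one mean vector supports doubly robust root-$n$ estimation with proportionally many covariates. The fixed-$p$ limit distribution is retained whenever $p=o(n)$, and full IPD would not extend that range.

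Sections 2.1 and 2.2 give the setup. Section 2.3 constructs the estimators, and Section 2.4 gives confidence intervals. Section 3 states the lower bounds, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Method

### 2.1. Problem Setup and Notation

The IPD are $N_1$ independent copies of $O=(X,U)$ with law $P$. Here $X\in\mathbb R^p$ has first coordinate one, and $U$ is a real outcome variable. The covariates $X'_1,\dots,X'_{N_2}$ of the AGD study are independent draws from a law $Q$, independent of the IPD. Unless stated otherwise, only their mean $\bar X$ is observed.

We write $Pf$ and $Qf$ for expectations, and set $\mu=QX$, $m(x)=E(U\mid X=x)$ and $n=\min(N_1,N_2)$. Vectors may be complex. The product $x\cdot y=\sum_a x_ay_a$ is bilinear, $|\cdot|$ is the Euclidean norm, and matrices carry the operator norm.

The effect of interest is $\Delta=E_Q\{Y(1)-Y(2)\}$, where $Y(1)$ and $Y(2)$ are the counterfactual outcomes under the IPD and AGD treatments. The second mean is estimated by the published average $\bar Y_{22}$ of the $N_{22}$ patients given treatment 2.

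### 2.2. Identification

Take $U=Y$ if the IPD study has one arm. If it assigns treatment $Z=1$ with known probability $\pi$, take $U=I(Z=1)Y/\pi$. Under consistency, positivity and ignorability of trial assignment, $E_QY(1)=Qm$ (Cheng et al., 2019). We add two conditions, with a constant $L\geq1$ that does not depend on $p$ or $n$.

**Assumption 2.1.** *Tails: $P\exp\{(v\cdot X)^2/L^2\}\le2$ and $Q\exp\{(v\cdot X)^2/L^2\}\le2$ for all real unit vectors $v$, and $PU^4\le L^4$.*

**Assumption 2.2.** *Population balance: some $\alpha^*\in\mathbb R^p$ with $|\alpha^*|\le L$ satisfies $P(X\omega)=\mu$, where $\omega(x)=e^{\alpha^*\cdot x}$. The eigenvalues of $J=P(XX^{\mathsf T}\omega)$ are at least $1/L$.*

The first assumption allows discrete and dependent covariates. The second expresses overlap and does not require a correct selection model. The population MAIC estimand and the weighted regression coefficient are

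$$\theta=P(U\omega),\qquad \beta=J^{-1}P(XU\omega).$$

Because of the intercept, $\theta=\beta\cdot\mu$. With $J_Q=Q(XX^{\mathsf T})$, we measure misspecification by

$$\delta=\|J_Q-J\|,\qquad \rho=\min_b\,[P\{m(X)-b\cdot X\}^2]^{1/2}.$$

If trial selection is logistic in $X$, then $\omega$ is the covariate density ratio, so $\delta=0$ and $\theta=Qm$. If $m$ is linear, then $\rho=0$ and again $\theta=Qm$. Otherwise $\theta$ is the fixed-$p$ limit of MAIC, and it need not be causal.

Our benchmark is the oracle estimator

$$\theta_{\rm or}=\frac1{N_1}\sum_{i=1}^{N_1}\varphi(O_i)+\beta\cdot\bar X,\qquad \varphi(O)=\omega(X)(U-\beta\cdot X).$$

It has mean $\theta$ and variance $O(1/n)$ in every dimension. For fixed $p$ it is the asymptotically linear representation of the MAIC-weighted mean of $U$.

### 2.3. Estimation

Suppose first that $P$ is known, and let $\alpha(s)$ solve $P(Xe^{\alpha\cdot X})=s$. MAIC uses the weights $e^{\alpha(\bar X)\cdot x}$. These can fail even when the two populations are identical.

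For example, let $U$ be a random sign, $X=(1,W)$ with $W\mid U\sim N\{0,(1+U/2)I\}$, and let $Q$ be the law of $X$. Tilting by $e^{\gamma\cdot W}$ gives $U$ the mean $\lambda=\tanh(|\gamma|^2/4)$ and $W$ the mean $(1+\lambda/2)\gamma$. For $1\ll p\le N_2$, matching the published mean $\bar W$ therefore yields an estimate of order $|\bar W|^2\asymp p/N_2$, although $\theta=0$. Correcting for sampling error in the IPD does not touch this bias.

Set $K=\lceil(\log n)/12\rceil$. For a symmetric matrix $V$, define a truncated backward heat operator $\mathcal T_V$ by

$$\mathcal L_V=\frac1{2N_2}\sum_{a,b}V_{ab}\frac{\partial^2}{\partial s_a\partial s_b},\qquad \mathcal T_V=\sum_{j=0}^K\frac{(-\mathcal L_V)^j}{j!},$$

where $V$ is held fixed during differentiation. The choice $V=J_Q$ would remove the bias, but $J_Q$ is not reported. We instead require the corrected weights to generate their own correction:

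$$w(x;s)=\big[\mathcal T_V\,e^{\alpha(\cdot)\cdot x}\big](s),\qquad V=P\{XX^{\mathsf T}w(X;s)\}.\tag{1}$$

Since $\mathcal T_V$ fixes linear functions, these weights still satisfy $P\{Xw(X;s)\}=s$.

To estimate $P\{Uw(X;\bar X)\}$ when $P$ is unknown, split the IPD into three folds of nearly equal size, with empirical measures $P_1,P_2,P_3$.

1. Compute the ordinary MAIC coefficient $\tilde\alpha=\arg\min_\alpha\,(P_1e^{\alpha\cdot X}-\alpha\cdot\bar X)$.
2. Compute $\hat J=P_2[XX^{\mathsf T}\min\{e^{\tilde\alpha\cdot X},(n/p)^{1/4}\}]$.
3. For a signed measure $M$, solve the following equations as formal power series in $z$:

$$\begin{aligned}
\alpha_M(s)&=\tilde\alpha+z\Big[\alpha_M(s)-\tilde\alpha-\hat J^{-1}\big\{M(Xe^{\alpha_M(s)\cdot X})-s\big\}\Big],\\
w_M(x;s)&=\big[\mathcal T_{zV_M}e^{\alpha_M(\cdot)\cdot x}\big](s),\qquad V_M=M\{XX^{\mathsf T}w_M(X;s)\}.
\end{aligned}\tag{2}$$

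4. Let $\Phi(M)$ be the sum of the coefficients of $z^0,\dots,z^K$ in $M\{Uw_M(X;\bar X)\}$. Estimate $\Phi(P)$ by its unbiased U-statistic $\hat\Phi$ on the third fold.

At $z=1$ and $M=P$, system (2) reduces to (1). By induction, the coefficient of $z^j$ in $\alpha_M$, $w_M$ or $zV_M$ has degree at most $j$ in $M$. Hence $\Phi(M)$ is a polynomial of degree at most $K+1$ in finitely many integrals against $M$. To form $\hat\Phi$, replace each product $\prod_l Mf_l$ by the average of $\prod_l f_l(O_{i_l})$ over tuples of distinct patients.

Let $\hat\theta$ average $\hat\Phi$ over the three cyclic rotations of the folds, weighting by the size of the third fold. Set $\hat\theta=0$ if a preliminary estimate is undefined or a matrix $\hat J$ is singular. The construction does not use $L$, $\delta$ or $\rho$.

**Theorem 2.1.** *There are $c,C>0$ depending only on $L$ with the following property. Under Assumptions 2.1 and 2.2, if $p\le cn$, then for all $t>0$*

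$$\Pr\left\{|\hat\theta-\theta_{\rm or}|>t\left(\frac{\sqrt p}{n}+\frac{\delta\rho\,p}{n}\right)\right\}\le\frac C{t^2}+\frac Cn.$$

*In particular, if trial selection is logistic or $m$ is linear, then $\hat\theta-Qm=O_p(n^{-1/2})$. If in addition $p=o(n)$, then $\hat\theta=\theta_{\rm or}+o_p(n^{-1/2})$.*

The term $\delta\rho p/n$ can be removed if the AGD study reports means $\bar X_{20}$ and $\bar X_{22}$ for two arms of sizes $N_{20}+N_{22}=N_2$. Define

$$\bar X_{\mathbb C}=\bar X+\mathrm i\,\frac{\sqrt{N_{20}N_{22}}}{N_2}\,(\bar X_{22}-\bar X_{20}).\tag{3}$$

Repeat the construction with $\mathcal T$ replaced by the identity and with $\bar X_{\mathbb C}$ in place of $\bar X$ in step 4. Call the real part of the result $\hat\theta_{\rm arm}$.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold, that the AGD arms are assigned independently of the covariates, and that each arm has at least $N_2/L$ patients. There are $c,C>0$ depending only on $L$ such that, for $p\le cn$ and $t>0$,*

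$$\Pr\big(|\hat\theta_{\rm arm}-\theta_{\rm or}|>t\sqrt p/n\big)\le C/t^2+C/n.$$

The chance imbalance between the arms is a single vector, far too little to estimate a covariance matrix. It nevertheless carries enough information to remove the bias.

### 2.4. Estimation of Asymptotic Variance

Let $\hat\Delta=\hat\theta-\bar Y_{22}$, and let $S_Y$ be the published outcome standard deviation under treatment 2. From one rotation of the folds, compute $\hat\beta=\hat J^{-1}P_2(XUe^{\tilde\alpha\cdot X})$ and

$$\hat\sigma_1^2=P_3\{e^{2\tilde\alpha\cdot X}(U-\hat\beta\cdot X)^2\},\qquad \hat\sigma_2^2=\max\{\hat\beta^{\mathsf T}\hat J\hat\beta-(\hat\beta\cdot\bar X)^2,0\}.$$

The covariance between $\bar X$ and $\bar Y_{22}$ is not reported. Following Cheng et al. (2019), we bound it by the Cauchy–Schwarz inequality:

$$\hat v=\hat\sigma_1^2/N_1+\big(\hat\sigma_2/\sqrt{N_2}+S_Y/\sqrt{N_{22}}\big)^2.$$

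**Corollary 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $E_QY(1)=Qm$, and treatment in the AGD study is assigned independently of covariates and counterfactuals. Let $N_1\asymp N_2\asymp N_{22}\to\infty$ and $p=o(n)$. Let $E_QY(2)^4$ be bounded and $P\varphi^2$ be bounded away from zero. If trial selection is logistic or $m$ is linear, then*

$$(\hat\Delta-\Delta)/\sqrt v\overset d\to N(0,1),\qquad v=\operatorname{Var}(\theta_{\rm or}-\bar Y_{22}).$$

*Under logistic selection, $\hat\Delta\pm z_{1-a/2}\sqrt{\hat v}$ has asymptotic coverage at least $1-a$.*

## 3. Lower Bounds

Let $N_1=N_2=n$. For $\delta,\rho\in[0,1]$, let $\mathcal P(\delta,\rho)$ consist of all pairs $(P,Q)$ that satisfy Assumptions 2.1 and 2.2 and whose misspecification measures are at most $\delta$ and $\rho$. Define $\mathcal R$ as the infimum of those $\varepsilon$ for which some estimator $\check\theta$ satisfies

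$$\sup_{\mathcal P(\delta,\rho)}\Pr(|\check\theta-\theta_{\rm or}|>\varepsilon)\le 0.1.$$

The estimator sees the IPD and one of three reports from the second study:

- pooled means and sample variances, giving $\mathcal R_{\rm pool}$;
- means in arms of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, giving $\mathcal R_{\rm arm}$;
- all individual covariates, giving $\mathcal R_{\rm IPD}$.

**Theorem 3.1.** *Let $L$ exceed a sufficiently large absolute constant. There are $p_0,c>0$ depending only on $L$ such that, for $p_0\le p\le cn$,*

$$\mathcal R_{\rm pool}\asymp\frac{\sqrt p}n+\frac{\delta\rho\,p}n,\qquad \mathcal R_{\rm arm}\asymp\mathcal R_{\rm IPD}\asymp\frac{\sqrt p}n,$$

*with constants depending only on $L$. In this range, no estimator based on the pooled report is within $c\,\delta\rho p/n$ of $\theta$ with probability $0.9$ throughout $\mathcal P(\delta,\rho)$. Finally, $\mathcal R_{\rm IPD}\ge c\sqrt{\min(p,n)}/n$ for all $p,n\ge p_0$.*

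The last statement shows that $p=o(n)$ is necessary for uniform first-order equivalence to the oracle, even with full IPD and both models correct. For fixed $\delta,\rho>0$, the middle statement shows that the barrier at $p\asymp\sqrt n$ applies to every estimator based on the pooled report.

## 4. Discussion

The logistic selection model has a second use beyond identifying the treatment effect. It determines the sampling covariance of the published means, and equation (1) recovers that covariance accurately enough to replace the withheld records. Without either working model, reporting by arm serves the same purpose. A single-arm study could offer this protection by reporting its baseline means in two random halves.

These results describe the information in the data and do not yet give a practical procedure. The constant $c$ produced by the proof is very small, direct evaluation of the U-statistic is not polynomial in $n$, and the implied weights can be negative. No simulations are reported. The assumptions exclude many indicators of very rare categories, and Theorem 2.2 does not cover covariate-adaptive randomization. When $p/n$ tends to a small positive constant, we prove a root-$n$ rate but no limit distribution. When both working models fail, the identification error $\theta-Qm$ remains.

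## Appendix A: Proofs of Theorems

Constants $c,C$ depend only on $L$ and may change between lines. Write $\kappa=p/n$. The constant in the condition $p\le cn$ is chosen last, so $\kappa$ and $1/n$ may be taken as small as needed. Let $B_\varepsilon=\{s\in\mathbb C^p:|s-\mu|<\varepsilon\}$.

We use three standard sub-Gaussian bounds (Vershynin, 2018, Chapters 2–4). Each holds with probability at least $1-2e^{-t}$.

- **(F1)** A matrix whose $k$ columns are independent copies of $X$ has squared norm at most $C(p+k+t)$.
- **(F2)** If $|\lambda_j|\le C/N_2$, then $|\sum_j\lambda_j(X'_j-\mu)|^2\le C(p+t)/N_2$.
- **(F3)** For $l$ iid vectors with sub-Gaussian constant $L'$, the sample second-moment matrix is within $CL'^2\{\sqrt{(p+t)/l}+(p+t)/l\}$ of its mean.

For complex $\alpha$ with $|\alpha-\alpha^*|\le1$ and $j\ge1$, we also have $P|e^{\alpha\cdot X}|^j\le e^{Cj^2}$ and $P|X|^j\le(Cjp)^{j/2}$. The matrix $J(\alpha)=P(XX^{\mathsf T}e^{\alpha\cdot X})$ satisfies $\|J(\alpha)-J\|\le C|\alpha-\alpha^*|$.

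### A.1. Preliminary Estimates and Analytic Solutions

**Lemma A.1.** *Fix $\eta\in(0,1)$. If $\kappa\le c(L,\eta)$, then $|\tilde\alpha-\alpha^*|\le\eta$ and $\|\hat J-J\|\le\eta$ with probability at least $1-C(L,\eta)/n$.*

*Proof.* The centered vector $X\omega-\mu$ has bounded fourth moments in every direction. Expanding the square shows that $|P_1(X\omega)-\mu|^2$ has mean at most $C\kappa$ and variance at most $C(p/n^2+p^2/n^3)\le C/n$. Together with (F2), this makes $|P_1(X\omega)-\bar X|$ smaller than any fixed constant, with the required probability.

For a real unit vector $v$, the bound $P\{\omega(v\cdot X)^2\}\ge1/L$ and the Cauchy–Schwarz and Paley–Zygmund inequalities give $P(|v\cdot X|\ge c_0,\ \omega\ge c_0)\ge2c_0$ for some $c_0>0$. These events form a class of VC dimension $O(p)$. Their $P_1$-probabilities therefore all exceed $c_0$, except with probability $Ce^{-cn}$.

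We have $e^y-1-y\ge(c_0\eta)^2/3$ when $|y|\ge c_0\eta$. So the objective of step 1 at $\alpha^*+\eta v$ exceeds its value at $\alpha^*$ by at least

$$c_0^4\eta^2/3-\eta\,|P_1(X\omega)-\bar X|>0.$$

Strict convexity places the unique minimizer within $\eta$ of $\alpha^*$.

Given $\tilde\alpha$, truncation changes the mean of $\hat J$ by at most $C\kappa^{1/4}$. By (F3) with $t=\log n$, its random error is at most $C\kappa^{-1/4}\sqrt{(p+\log n)/n}$. Apply the first conclusion with a smaller $\eta$ to control $J(\tilde\alpha)-J$. ∎

Put $R=e^{12}$ and work on the event of Lemma A.1. For $M=P$, view the first line of (2) as a fixed-point map in $\alpha$. It has derivative $z\{I-\hat J^{-1}J(\alpha)\}$, and it moves $\alpha^*$ by $(1-z)(\tilde\alpha-\alpha^*)+z\hat J^{-1}(s-\mu)$.

Choose a small constant $r_0\le1$, and then small constants $r$ and $\eta$. The map is then a contraction of $\{|\alpha-\alpha^*|\le r_0\}$ for all $s\in B_r$ and $|z|<2R$. Its fixed point $\alpha(s,z)$ is holomorphic. Suppressing $z$, write

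$$e(x,s)=e^{\alpha(s,z)\cdot x},\qquad h_u(s)=P\{u(O)e(X,s)\}.$$

The map $s\mapsto e(\cdot,s)$ is bounded and holomorphic from $B_r$ into $L^4(P)$.

**Lemma A.2.** *Let $g$ be holomorphic, with values in a Banach space, and let $\|g\|\le1$ on the ball of radius $\varepsilon$ about $s$. For complex symmetric $V$,*

$$\|\mathcal L_V^jg(s)\|/j!\le\{\|V\|(p+2j)/(N_2\varepsilon^2)\}^j.$$

*Proof.* Takagi's factorization gives $V=\Gamma\Gamma^{\mathsf T}$ with $\|\Gamma\|^2=\|V\|$. Let $g_{2j}$ be the homogeneous Taylor term of degree $2j$ at $s$, and let $\xi\sim N(0,I_p)$. Wick's formula gives $\mathcal L_V^jg(s)/j!=Eg_{2j}(\Gamma\xi/\sqrt{N_2})$. Now use Cauchy's estimate $\|g_{2j}(y)\|\le(|y|/\varepsilon)^{2j}$ and $E|\xi|^{2j}\le(p+2j)^j$. ∎

Summing over $1\le j\le K$, and then applying Cauchy's estimate in $V$, gives

$$\|\mathcal T_Vg(s)-g(s)\|\le C\kappa,\qquad\|(\mathcal T_V-\mathcal T_{V'})g(s)\|\le C\kappa\|V-V'\|\tag{4}$$

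whenever $\varepsilon\ge r/8$ and $\|V\|,\|V'\|\le C$. The same bounds hold for the operator $\mathcal T^{(l)}_V$ truncated at order $0\le l\le K$. We set $\mathcal T_V^{(l)}=0$ for $l<0$.

By (4), the map $V\mapsto\mathcal T_{zV}h_{XX^{\mathsf T}}(s)$ is a contraction of a ball of constant radius. Thus (2) with $M=P$ has bounded holomorphic solutions $V(s)$ and $w(\cdot\,;s)\in L^4(P)$, for $s\in B_{r/2}$ and $|z|<2R$. Their Taylor series in $z$ are the formal series of step 3. At $z=1$ they solve (1) and do not depend on $\tilde\alpha$ or $\hat J$.

### A.2. Error from the Aggregate Data

Let $\hat s=\sum_j\lambda_jX'_j$, where the $\lambda_j$ are complex, $\sum_j\lambda_j=1$ and $|\lambda_j|\le C/N_2$. Put $\tau=N_2\sum_j\lambda_j^2$. Let $\hat s^\circ=\hat s$ if $\hat s\in B_{r/8}$, and $\hat s^\circ=\mu$ otherwise. By (F2), $\Pr(\hat s^\circ\ne\hat s)\le Ce^{-cN_2}$.

**Lemma A.3.** *If $g:B_{r/2}\to\mathbb C$ is holomorphic and $|g|\le1$, then*

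$$\operatorname{Var}g(\hat s^\circ)\le C/n,\qquad\operatorname{Var}\{g(\hat s^\circ)-\nabla g(\mu)\cdot\hat s\}\le Cp/n^2,\tag{5}$$

$$|E\,\mathcal T_{\tau J_Q}g(\hat s^\circ)-g(\mu)|\le C\sqrt p/n.\tag{6}$$

*Proof.* Let $\chi$ be a smooth radial cutoff that equals one on $B_{r/8}$ and vanishes outside $B_{r/4}$. The first three real derivatives of $\chi g$ are bounded multilinear forms. Replacing $g(\hat s^\circ)$ by $(\chi g)(\hat s)$ has an exponentially small effect.

Let $\hat s_{-j}$ be $\hat s$ with $X'_j$ replaced by $\mu$. For $f$ with bounded second derivative, the Efron–Stein inequality and Taylor expansion at $\hat s_{-j}$ give

$$\operatorname{Var}f(\hat s)\le C\sum_j\{E\|Df(\hat s_{-j})\|^2/N_2^2+p^2/N_2^4\}.$$

Take $f=\chi g$, and then $f(s)=(\chi g)(s)-\nabla g(\mu)\cdot s$. The latter satisfies $\|Df(s)\|\le C|s-\mu|$. This proves (5).

For (6), set

$$F(s,t)=\mathcal T_{tJ_Q}g(s),\qquad s_j=\mu+\sum_{i\le j}\lambda_i(X'_i-\mu),\qquad t_j=N_2\sum_{i\le j}\lambda_i^2.$$

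For bounded $t$ and $s\in B_{3r/8}$, the function $F$ is bounded and holomorphic. Only the last term of the series survives in $\partial_tF+\mathcal L_{J_Q}F$, so Lemma A.2 gives

$$|\partial_tF+\mathcal L_{J_Q}F|\le(K+1)\{C(p+2K+2)/n\}^{K+1}\le C/n.$$

Expand $E\{(\chi F)(s_j,t_j)-(\chi F)(s_{j-1},t_{j-1})\}$ about $(s_{j-1},t_j)$. By (F2), the event $s_{j-1}\notin B_{r/8}$ contributes an exponentially small amount. The other terms are as follows.

- The first-order term in $s$ has mean zero.
- The second-order term in $s$ has conditional mean $N_2\lambda_j^2\mathcal L_{J_Q-\mu\mu^{\mathsf T}}F=N_2\lambda_j^2\mathcal L_{J_Q}F+O(N_2^{-2})$.
- The change in $t$ contributes $N_2\lambda_j^2\partial_tF+O(N_2^{-2})$.
- The Taylor remainder in $s$ is $O(p^{3/2}/N_2^3)$.

Summing over $j$ gives $C(1/n+p^{3/2}/n^2)\le C\sqrt p/n$. ∎

The next lemma shows that the weights (1) are nearly unbiased for $\omega$, although $V$ is computed from the same mean that is being corrected.

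**Lemma A.4.** *Let $z=1$ and $\hat s=\bar X$. Then $\zeta(x)=Ew(x;\hat s^\circ)-\omega(x)$ satisfies*

$$\|\zeta\|_{L^2(P)}\le C(\sqrt p/n+\delta\kappa).$$

*Proof.* Fix $u=u(X)$ with $\|u\|_{L^2(P)}\le1$, so that $|h_u|\le C$ on $B_r$. Decompose

$$P\{uw(X;s)\}=\mathcal T_{J_Q}h_u(s)+(\mathcal T_J-\mathcal T_{J_Q})h_u(s)+(\mathcal T_{V(s)}-\mathcal T_J)h_u(s).$$

Here $\tau=1$. At $s=\hat s^\circ$, the first term has mean $P(u\omega)+O(\sqrt p/n)$ by (6). The second is $O(\delta\kappa)$ by (4).

Since $V(s)-J=P[XX^{\mathsf T}\{w(X;s)-\omega(X)\}]$, integrating along the segment from $J$ to $V(s)$ writes the third term as

$$P\big[\nu(X;s)\{w(X;s)-\omega(X)\}\big],\qquad\nu(x;s)=-\frac1{2N_2}\int_0^1\big[\mathcal T^{(K-1)}_{J+t\{V(s)-J\}}(x\cdot\nabla)^2h_u\big](s)\,dt.$$

For each fixed $x$, the function $\nu(x;\cdot)$ is holomorphic on $B_{r/2}$ and bounded by $C|x|^2/n$. By (5), its variance at $\hat s^\circ$ is at most $C|x|^4/n^3$. Also, $s\mapsto w(\cdot\,;s)$ is Lipschitz from $B_{r/8}$ into $L^2(P)$, so $\int\operatorname{Var}w(x;\hat s^\circ)\,dP(x)\le C\kappa$.

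For each $x$, write the mean of the product as a product of means plus a covariance. The Cauchy–Schwarz inequality then bounds the mean of the third term by

$$C\kappa\|\zeta\|_{L^2(P)}+C(p^2/n^3)^{1/2}\kappa^{1/2}.$$

Taking the supremum over $u$ gives $\|\zeta\|\le C\kappa\|\zeta\|+C(\sqrt p/n+\delta\kappa)$. The claim follows because $\|\zeta\|<\infty$ and $C\kappa\le1/2$. ∎

### A.3. Error from the Individual Data

Fix $|z|\le R$ and the preliminary estimates. Let $S$ be a set of $k$ indices, and let $O_i$, $i\in S$, be independent draws from $P$ with covariates $x_i$. For a functional $F$, define

$$D^SF=\Big(\prod_{i\in S}\partial_{t_i}\Big)F\Big(P+\sum_{i\in S}t_i\,\mathrm{Dirac}_{O_i}\Big)\Big|_{t=0}.$$

For fixed observations, the implicit function theorem extends the solutions of (2) holomorphically to small $t$, uniformly on compact sets of $(s,z)$. Hence $D^S$ commutes with derivatives in $s$ and $z$. For the perturbed measure $M$, we have $\alpha_M(s)=\alpha(\tilde s,z)$, where

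$$\tilde s=s-\sum_{i\in S}t_ix_i\,e(x_i,\tilde s).\tag{7}$$

Define $\ell_Sf(s)=(\prod_{i\in S}\partial_{t_i})f(\tilde s)|_{t=0}$. Throughout this subsection, $q$ is any number with $q\ge\max(p,256^k)$.

**Lemma A.5.** *Let $f$ be holomorphic from $B_r$ into a Hilbert space $\mathbb H$. For $s\in B_{r/2}$ and $k\ge1$,*

$$E\|\ell_Sf(s)\|^2\le k!\,(Cq)^k\sup_{B_r}\|f\|^2,\tag{8}$$

$$E\|\ell_Sf(s)\|^2\le k!\,C^kq^{k-1}\sup_{B_r}\sum_{b=1}^p\|\partial_bf\|^2.\tag{9}$$

*Proof.* For $A\subseteq S$, put $f_A=\prod_{i\in A}(x_i\cdot\nabla)f$ and $e_A=\prod_{i\in A}e(x_i,\cdot)$. Expand $f(\tilde s)$ using (7), discarding all multiples of any $t_i^2$. This gives

$$\ell_Sf(s)=\sum_{\emptyset\ne A\subseteq S}(-1)^{|A|}f_A(s)\,\ell_{S\setminus A}e_A(s).\tag{10}$$

*Proof of (8).* Assume $\|f\|\le1$. Let $a=|A|$, and let $\sigma_A$ be the norm of the matrix with columns $x_i$, $i\in A$. Cauchy's estimate on a polydisc with radii $r/(4\sigma_A\sqrt a)$ gives

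$$\|f_A\|^2\le(Ca\sigma_A^2)^a\quad\text{on }B_{3r/4}.\tag{11}$$

By (F1), $\sigma_S^2\le Cq$ except with probability $2e^{-q}$. On this event, $\|f_A\|^2\le\Gamma_a:=a!(C_1q)^a$ for all $A$, with $C_1\geq1$.

The vectors $f_A(s)$ are nearly orthogonal. If $j\in A\setminus A'$, then $\langle f_A(s),f_{A'}(s)\rangle=x_j\cdot v$, where $v$ does not depend on $x_j$. Thus $|x_j\cdot v|\le q^{1/4}|v|$ except with probability $4e^{-c\sqrt q}$. When $\sigma_S^2\le Cq$, one more Cauchy estimate gives $|v|\le C(\Gamma_{a-1}\Gamma_{|A'|})^{1/2}$.

Consequently, outside an event $\mathcal N$ of probability at most $C4^ke^{-c\sqrt q}$,

$$|\langle f_A(s),f_{A'}(s)\rangle|\le Cq^{-1/4}(\Gamma_{|A|}\Gamma_{|A'|})^{1/2}\quad\text{for all }A\ne A'.$$

Since $2^kq^{-1/4}\le1$, it follows that outside $\mathcal N$, simultaneously for all scalars $c_A$,

$$\Big\|\sum_Ac_Af_A(s)\Big\|^2\le C\sum_A\Gamma_{|A|}|c_A|^2.\tag{12}$$

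A crude bound handles $\mathcal N$. Put $\xi=1+\max_i|x_i|$ and $\Omega=1+\sum_i|e(x_i,s)|$. On the ball of radius $c/\xi$ about $s$, each $|e(x_i,\cdot)|$ changes by at most a constant factor. So (7) is a contraction on this ball when all $|t_i|\le c'/(\xi^2\Omega)$, and Cauchy's estimate gives $\|\ell_Sf(s)\|\le(C\xi^2\Omega)^k$. As $k\le\log q$, the fourth moment of this bound is at most $\exp(C\log^2q)$. By the Cauchy–Schwarz inequality, $E\{\|\ell_Sf(s)\|^2I(\mathcal N)\}\le C$.

Keep $q$ fixed. Let $v_k$ be the supremum of $E\|\ell_Sf(s)\|^2$ over all $\mathbb H$ and all $f$ with $\|f\|\le1$, and let $v_0=1$. Regard $e_A$ as a function with values in $L^2(P^a)$, where its squared norm is at most $C_2^a$. Equations (10) and (12) yield

$$v_k\le C+C\sum_{a=1}^k\binom ka a!\,(C_1C_2q)^a\,v_{k-a}.$$

Induction gives $v_k\le k!(C_3q)^k$ for a sufficiently large $C_3$.

*Proof of (9).* Normalize the supremum in (9) to one, and choose $j\in A$. For fixed $y_b\in\mathbb H$, diagonalizing the real Gram matrix and using Assumption 2.1 gives $E\|\sum_bx_{jb}y_b\|^4\le C(\sum_b\|y_b\|^2)^2$. Take $y_b=(\partial_bf)_{A\setminus\{j\}}(s)$, and apply (11) to the $\mathbb H^p$-valued function $\nabla f$. The moments of $\sigma_A$ given by (F1) then imply

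$$(E\|f_A(s)\|^4)^{1/2}\le a!\,C^aq^{a-1}.$$

Hence $s'\mapsto f_A(s)e_A(s')$ has squared norm at most $a!C^aq^{a-1}$ in $L^2(P^a;\mathbb H)$. Apply (8) to this function, with index set $S\setminus A$, and sum the fewer than $2^k$ terms of (10). ∎

Now let $u(O)$ be Hilbert-valued with $P\|u\|^4\le1$. Extend $h_u$ to perturbed measures by $h_{u,M}(s)=M(ue^{\alpha_M(s)\cdot X})$. Then

$$D^Sh_u=\ell_Sh_u+\sum_{i\in S}\ell_{S\setminus\{i\}}\{u(O_i)e(x_i,\cdot)\}.$$

Bessel's inequality gives $\sum_b\|P(X_bF)\|^2\le CP\|F\|^2$ for Hilbert-valued $F$. The Jacobian of $\alpha$ is bounded by the contraction property, so $\sum_b\|\partial_bh_u\|^2\le C$ on $B_r$. Applying (9) to the first term and (8) to the others, we obtain

$$\sup_{s\in B_{r/2}}\|D^Sh_u(s)\|_{L^2(P^k;\mathbb H)}\le b_k:=(k!\,C_4^k\,q^{k-1})^{1/2}.\tag{13}$$

**Lemma A.6.** *Fix $s\in B_{r/8}$, and let $G_u(M)=M\{uw_M(X;s)\}$ with $P\|u\|^4\le1$. Then $\|D^SG_u\|_{L^2}\le3b_k$ for $k\ge1$. If $k=1$, then also $\|D^SG_u-D^Sh_u(s)\|_{L^2}\le C\kappa$.*

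*Proof.* Let $d_k$ be the supremum of $\|D^SG_u\|_{L^2}$ over all Hilbert spaces and all such $u$. We use induction on $k$, keeping $q$ fixed. Since $G_u(M)=\mathcal T_{zV_M}h_{u,M}(s)$, the chain rule gives

$$D^SG_u=\sum_{A\subseteq S}\ \sum_{\Pi}\Big[\mathcal T^{(K-|\Pi|)}_{zV}\prod_{B\in\Pi}(-z\mathcal L_{D^BV})\,D^Ah_u\Big](s),\tag{14}$$

where $\Pi$ ranges over partitions of $S\setminus A$.

First, $d_k$ is finite. Taking $u$ proportional to $XX^{\mathsf T}$ in (14) expresses $D^SV$ as a fixed linear contraction of itself, plus terms that are square integrable by induction. So $D^SV$ is square integrable, and (14) then gives $d_k<\infty$.

The operators in (14) are themselves derivatives of weighted means. For any Hilbert-valued holomorphic $g$, the definition of $V_M$ gives

$$\mathcal L_{D^BV}\,g(s')=D^BG_{u'},\qquad u'(x)=(x\cdot\nabla)^2g(s')/(2N_2).$$

If $\|g\|\le1$ within distance $\varepsilon$ of $s'$, then $\|u'\|_{L^4}\le C\kappa/\varepsilon^2$. The left side therefore has $L^2$ norm at most $C\kappa\varepsilon^{-2}d_{|B|}$.

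Apply this bound successively to the $j=|\Pi|$ blocks, with $\varepsilon=r/(8j)$. The blocks involve disjoint observations, so at each step those already used can be absorbed into the Hilbert space. By (4) and (13), each term of (14) has norm at most

$$2\,b_{|A|}\,(C\kappa j^2)^j\prod_{B\in\Pi}d_{|B|},$$

where $b_0=C$ and the middle factor is one when $j=0$.

The term $A=S$ contributes at most $2b_k$. The term $A=\emptyset$, $\Pi=\{S\}$ contributes at most $C\kappa d_k$.

Every other term divides $S$ into $t$ nonempty parts, with $2\le t\le k$ and $j\ge1$. There are at most $2t^k$ such terms for each $t$. For part sizes $k_1,\dots,k_t$, we have $\prod_ib_{k_i}\le q^{-(t-1)/2}b_k$. By induction, these terms total at most

$$C\kappa b_k\sum_{t\ge2}t^{3k}q^{-(t-1)/2}\le C\kappa b_k\sum_{t\ge2}(8^k/16^k)^{t-1}\le C\kappa b_k.$$

Thus $d_k\le(2+C\kappa)b_k+C\kappa d_k$, and $d_k\le3b_k$. When $k=1$, only the first two terms occur, and (4) gives the last claim. ∎

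### A.4. Proof of Theorem 2.1

Condition on $\bar X$ and the first two folds. Work on the event that $\bar X\in B_{r/8}$ and the conclusion of Lemma A.1 holds. Write $G(s)=P\{Uw(X;s)\}$ at $z=1$, and let $D^k$ denote $D^S$ with $|S|=k$.

Apply Cauchy's formula on $|z|=R$, and use Lemma A.6 with $q=q_k:=p+256^k$. Since $R^{-K}\le1/n$,

$$|\Phi(P)-G(\bar X)|\le C/n,\qquad\|D^1\Phi-D^1h_U(\bar X)\|_{L^2}\le C\kappa,\qquad\|D^k\Phi\|_{L^2}^2\le k!\,C^kq_k^{k-1}.$$

Here $h_U$ is evaluated at $z=1$. We have $\nabla h_U(\mu)=\beta$ and $D^1h_U(s)=e(X,s)\{U-X\cdot\nabla h_U(s)\}$. The latter equals $\varphi$ at $s=\mu$ and is Lipschitz into $L^2(P)$ on $B_{r/8}$. Hence $\|D^1\Phi-\varphi\|_{L^2}\le C(\kappa+|\bar X-\mu|)$.

Let $n_3$ be the size of the third fold. The order-$k$ term in the Hoeffding decomposition of $\hat\Phi$ is the U-statistic whose kernel is $D^k\Phi/k!$, centered in each argument. Centering does not increase the $L^2$ norm. The terms of order at least two therefore have total variance at most

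$$\sum_{k=2}^{K+1}\frac{\|D^k\Phi\|_{L^2}^2}{k!\,n_3(n_3-1)\cdots(n_3-k+1)}\le\frac Cn\sum_{k=2}^{K+1}\Big(\frac{Cq_k}n\Big)^{k-1}\le\frac{Cp}{n^2}.$$

For the last step, note that $256^{K+1}\le C\sqrt n$, so $Cq_k/n\le1/512$. Use this bound for all factors but one, and use $q_k\le2p\,256^k$ for the remaining factor. Since $P\varphi=0$, the conditional mean square of

$$\hat\Phi-G(\bar X)-P_3\varphi\tag{15}$$

is at most $C(p/n^2+|\bar X-\mu|^2/n)$. This bound has expectation at most $Cp/n^2$.

It remains to compare $G(\bar X)$ with $\beta\cdot\bar X$. Write $m(x)=b\cdot x+u(x)$ with $\|u\|_{L^2(P)}=\rho\le C$. Exact balance gives

$$G(s)=b\cdot s+g(s),\qquad g(s)=P\{uw(X;s)\}.$$

Take $\hat s=\bar X$. By Lemma A.4, $|Eg(\hat s^\circ)-P(u\omega)|\le C\rho(\sqrt p/n+\delta\kappa)$. By (4) and Cauchy's estimate, $|\nabla g(\mu)-(\beta-b)|\le C\kappa$. Combining these bounds with (5) and $P(u\omega)=(\beta-b)\cdot\mu$ gives

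$$\|g(\hat s^\circ)-(\beta-b)\cdot\bar X\|_{L^2}\le C\big(\sqrt p/n+\kappa/\sqrt n+\delta\rho\kappa\big).$$

Here $\kappa/\sqrt n\le\sqrt p/n$. Add (15) and average over the three rotations. On an event of probability at least $1-C/n$, the restricted second moment of $\hat\theta-\theta_{\rm or}$ is at most $C(\sqrt p/n+\delta\rho\kappa)^2$. Markov's inequality completes the proof. ∎

### A.5. Proof of Theorem 2.2

Condition on the arm assignments. The vector (3) equals $\hat s=\sum_j\lambda_jX'_j$, where

$$N_2\lambda_j=1+\mathrm i\sqrt{N_{20}/N_{22}}\ \text{ in arm 2},\qquad N_2\lambda_j=1-\mathrm i\sqrt{N_{22}/N_{20}}\ \text{ in arm 0}.$$

These weights satisfy $|\lambda_j|\le C/N_2$, $\sum_j\lambda_j=1$ and $\sum_j\lambda_j^2=0$. Thus $\tau=0$, and Lemma A.3 gives

$$\|h_U(\hat s^\circ)-\beta\cdot\bar X_{\mathbb C}\|_{L^2}\le C\sqrt p/n.$$

The bound on (15) applies at complex $s$, with $h_U$ in place of $G$ and (13) in place of Lemma A.6. Take real parts, use $\operatorname{Re}(\beta\cdot\bar X_{\mathbb C})=\beta\cdot\bar X$, and conclude as before. ∎

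### A.6. Proof of Corollary 2.1

Hölder's inequality bounds $P|\varphi|^3$, and $v\asymp1/n$. Theorem 2.1 and Lyapunov's theorem give the normal limit.

Since $\kappa\to0$, Lemma A.1 holds for every fixed $\eta$. Given a preliminary estimate within distance one of $\alpha^*$, the vector $P_2(XUe^{\tilde\alpha\cdot X})$ has total variance at most $C\kappa$. Hence $|\hat\beta-\beta|\to0$ in probability. A conditional law of large numbers gives $\hat\sigma_1^2-P\varphi^2\to0$, since the summands have bounded moments of order $3/2$.

Under logistic selection $J=J_Q$, so $\hat\sigma_2^2-\operatorname{Var}_Q(\beta\cdot X)\to0$. The statistic $S_Y^2$ is also consistent. The triangle inequality for the standard deviation of $\beta\cdot\bar X-\bar Y_{22}$ now gives $\hat v\ge v-o_p(1/n)$. ∎

### A.7. Proof of Theorem 3.1

The upper bounds follow from Theorems 2.1 and 2.2. For the lower bounds, write $X=(1,W)$ with $W\in\mathbb R^d$. Any unused covariates are independent standard normals in both studies. Let $\bar U$ be the IPD mean of $U$.

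*Full IPD.* Take $d=\min(p,n)-1$. Under $P$, let $(W,U)$ be centered Gaussian with $\operatorname{Var}W=I$, $\operatorname{Var}U=1$ and $\operatorname{Cov}(W,U)=\gamma$. Under $Q$, let $W\sim N(\gamma,I)$. For small $\gamma$, Assumptions 2.1 and 2.2 hold with an absolute constant. Both working models are correct, and $\theta=|\gamma|^2$.

Compare $\gamma=0$ with the prior under which the coordinates of $\gamma$ are independent random signs times $\{c_1/(n\sqrt d)\}^{1/2}$. For independent draws $\gamma,\gamma'$ from this prior, Gaussian integration gives

$$1+\chi^2=E\{e^{n\gamma\cdot\gamma'}(1-\gamma\cdot\gamma')^{-n}\}\le Ee^{3n|\gamma\cdot\gamma'|}.$$

The variable $n\gamma\cdot\gamma'$ is $c_1/\sqrt d$ times a sum of $d$ random signs. For a small absolute $c_1$, the total variation distance between the two laws of the data is therefore at most $0.1$.

At $\gamma=0$ we have $\theta_{\rm or}=\bar U$. Under each alternative, $\theta_{\rm or}-\bar U$ has mean $\varepsilon=c_1\sqrt d/n$ and variance at most $C\varepsilon/n$. For large $d$, it is within $\varepsilon/8$ of its mean with probability at least $0.9$.

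Suppose an estimator were within $\varepsilon/4$ of $\theta_{\rm or}$ with probability $0.9$. Then the test $I(\check\theta-\bar U>\varepsilon/2)$ would have total error at most $0.3$, which contradicts the total variation bound. Hence $\mathcal R_{\rm IPD}\ge\varepsilon/4$. The same bound holds for both coarser reports.

*Pooled report.* Assume $\delta\rho>0$. Let $d$ be the largest even integer below $p$. Let $A$ be the permutation matrix that swaps coordinates in $d/2$ disjoint pairs. Under $P$, let $\epsilon$ be a random sign, and set

$$W\mid\epsilon\sim N(0,I+\epsilon A/2),\qquad U=\rho\epsilon.$$

The outcome misspecification is at most $\rho$. Tilt $P$ by $e^{\gamma\cdot W}$ and put $\lambda=\tanh(\gamma^{\mathsf T}A\gamma/4)$. Under the tilted law,

$$EU=\rho\lambda,\qquad EW=\gamma+\tfrac12\lambda A\gamma,\qquad\operatorname{Var}W=I+\tfrac12\lambda A+\tfrac14(1-\lambda^2)A\gamma\gamma^{\mathsf T}A.\tag{16}$$

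For $\sigma\in\{-1,1\}$, define a prior on $Q$ by

$$\mu_W\sim N\{0,\delta(I+\sigma A)/(2n)\},\qquad W\mid\mu_W\sim N(\mu_W,I-\sigma\delta A/2).$$

Under both priors, the sample mean of $W$ has law $N\{0,(1+\delta/2)I/n\}$. The sample variances are independent of it. Their joint law does not depend on $\sigma$, as one sees by negating one coordinate in each pair. The law of the IPD is fixed. The data therefore have exactly the same distribution under the two priors.

Almost surely $A\mu_W=\sigma\mu_W$, and $n|\mu_W|^2/\delta\sim\chi^2_{d/2}$. For large $d$, with prior probability at least $0.99$,

$$\delta d/(4n)\le|\mu_W|^2\le\delta d/n.\tag{17}$$

By (16), the balancing tilt $\gamma$ is a positive multiple of $\mu_W$, with $\frac23|\mu_W|\le|\gamma|\le|\mu_W|$. On (17), Assumptions 2.1 and 2.2 hold with an absolute constant, and

$$\|J_Q-J\|\le\delta/2+|\mu_W|^2\le\delta,\qquad\sigma\theta=\rho\tanh(|\gamma|^2/4)\ge c_2\,\delta\rho p/n.$$

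So $(P,Q)\in\mathcal P(\delta,\rho)$. An estimator within $c_2\delta\rho p/(2n)$ of $\theta$ with probability $0.9$ would recover $\sigma$ with probability above $1/2$ under both priors. This is impossible, which proves the claim about $\theta$.

Finally, $P(XU)=0$. It follows that $|\beta|\le C\rho|\gamma|$ and $\|\varphi-U\|_{L^2(P)}\le C\rho|\gamma|$. On (17), the variable $\theta_{\rm or}-\bar U$ thus has mean $\theta$ and standard deviation at most $C\rho\sqrt{\delta p}/n$.

If $\delta p$ exceeds a large constant, this standard deviation is a small fraction of $|\theta|$. The same argument, applied to the sign of $\check\theta-\bar U$, then gives $\mathcal R_{\rm pool}\ge c\,\delta\rho p/n$. Otherwise $\delta\rho p/n\le C\sqrt p/n$, and the bound for full IPD suffices. ∎
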